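# Optimal steering of a linear stochastic system: when does a Gaussian end-point law force a quadratic state cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Georgiou and Pavon solved in closed form the problem of steering a linear stochastic system between Gaussian marginals under a quadratic state cost. In their solution the initial and final states are jointly Gaussian. We ask whether any other state cost has this property.

For scalar, uniformly controllable systems with positive noise, we show that none does among continuous costs that are bounded below. If the optimal cost is finite and the end points are jointly Gaussian for one pair of marginals, the state cost is quadratic at every time. No growth condition is needed. The proof rests on a Cramér-type theorem for totally positive kernels.

We obtain two further converses in arbitrary dimension. One covers smooth time-invariant costs that are bounded below, up to a total derivative, when the system is time-invariant and the end-point cross-covariance is nonsingular. The other covers Brownian particles whose cost is a bounded, time-varying perturbation of a constant nonnegative quadratic one.

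The converse is false in general. For time-invariant systems with two controllability indices that differ by at least two, we construct time-varying quartic costs, in general unbounded below, for which the problem is well posed. They reproduce the optimal value and end-point law of the quadratic problem, although every intermediate marginal is non-Gaussian.

## I. Introduction

The Schrödinger Bridge Problem (SBP) dates from 1931. It concerns the reconstruction of a diffusing cloud of particles from two observations of its distribution [1]. Through large deviations and the Girsanov transformation, it became a problem of minimum-energy stochastic control [2]–[4]. In the control formulation, a cost on the state corresponds to killing of the particles.

For linear dynamics and Gaussian marginals, Chen, Georgiou and Pavon developed the theory in three parts [5]–[7]. Part III gives the optimal feedback in closed form for a state cost $x'Q(t)x$, when noise and control share a channel. Later work established existence and uniqueness for distinct channels [8] and computed the Markov kernels of quadratic costs [9]. Non-quadratic costs are commonly handled by Gaussian approximations [10], [11].

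We study how far the exact Gaussian solution of [7] extends. If the whole optimal feedback is required to be linear, the Hamilton–Jacobi–Bellman equation answers the question directly. Likewise, the theory of reciprocal diffusions characterizes the dynamics from the law of entire bridges [12], [13]. We require much less: only that the pair $(x(0),x(1))$ be Gaussian.

A time-varying cost might bend the cloud and later straighten it, so this requirement need not say anything about intermediate times. Indeed, the end-point law in [7] depends on the function $Q(\cdot)$ through a single matrix. It therefore does not determine the cost. The closest uniqueness results that we know concern the initial-to-final map of the quantum Schrödinger equation, and assume that the potential decays at infinity [14].

We prove that bending and straightening is impossible for scalar systems with positive noise and a cost bounded below (Theorem 1). We also exclude it in two multidimensional settings: time-invariant problems with nonsingular end-point cross-covariance (Theorem 2), and bounded perturbations for Brownian particles (Theorem 3). It does occur for systems with sufficiently unequal controllability indices, if the cost may be unbounded below (Theorem 4).

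Several classical ideas enter the proofs. Theorem 1 combines the Karlin–McGregor formula [15], Schoenberg's method of testing total positivity on polynomials [16], [17], and Cramér's use of zero-free entire functions [18]. Cramér's and Schoenberg's arguments concern convolutions, whereas our kernels have no translation invariance. Theorem 3 uses logarithmic convexity [19] with exponential weights, as in [20]. Theorem 4 adapts the change-of-variables idea behind non-uniqueness in impedance tomography [21].

Section II contains the statements and proofs. Section III examines what survives without noise, and Section IV gives explicit examples.

## II. Main results

Consider the problem

$$
\inf_{u\in\mathcal U}\ \mathbb E\left\{\int_0^1\big[|u(t)|^2+V(t,x(t))\big]dt\right\},\tag{1a}
$$
$$
dx=A(t)x\,dt+B(t)u\,dt+\sqrt\epsilon\,B(t)\,dw,\tag{1b}
$$
$$
x(0)\sim\rho_0,\qquad x(1)\sim\rho_1 .\tag{1c}
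$$

Here $x\in\mathbb R^n$, and $\rho_0,\rho_1$ are zero-mean Gaussian laws with covariances $\Sigma_0,\Sigma_1>0$. The set $\mathcal U$ consists of adapted finite-energy controls, on any filtered probability space. The functions $A,B,V$ are continuous. As in [7], the system is *uniformly controllable*: its reachability Gramian is nonsingular on every subinterval. We take $\epsilon>0$ unless stated otherwise, and "quadratic" means a polynomial of degree at most two.

The first three theorems assume

> **(H)** $V$ is bounded below and the infimum in (1) is finite.

Under (H), the optimal state process has a unique law. We call the joint law $\pi$ of $(x(0),x(1))$ under it the *end-point law*.

**Theorem 1.** *Let $n=1$ and assume (H). Then $\pi$ is Gaussian if and only if $V(t,\cdot)$ is quadratic for every $t\in[0,1]$.*

**Theorem 2.** *Let $A,B$ be constant, let $V$ be smooth and independent of $t$, and assume (H). If $\pi$ is Gaussian and $\mathbb E\{x(1)x(0)'\}$ is nonsingular, then*

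$$
V(x)=q(x)+\nabla F(x)'Ax,\qquad B'\nabla F\equiv0,\tag{2}
$$

*for a quadratic $q$ and a smooth $F$.*

The last term in (2) integrates to $F(x(1))-F(x(0))$ along every trajectory. It vanishes if $B$ has rank $n$. The nonsingularity condition holds for every linear feedback, including those of [7].

**Theorem 3.** *Let $B=I$, let $A$ be constant and symmetric, and let $V(t,x)=x'Qx+W(t,x)$, with $Q\ge0$ constant and $W$ bounded and continuous. Then $\pi$ is Gaussian if and only if $W$ depends on $t$ alone.*

For a constant controllable pair with $B$ of full column rank, define two integers. Let $k$ be the least integer for which the columns of $[B,\dots,A^kB]$ are dependent. Let $l$ be the least integer for which $[B,\dots,A^{l-1}B]$ has rank $n$. These are the smallest and largest controllability indices.

**Theorem 4.** *For such a pair, suppose that $l\ge k+2$, and let $Q(\cdot)\ge0$ be continuous. There is a continuous $V$, a polynomial of degree four in $x$ for $0<t<1$, with the following properties for all $\epsilon\ge0$ and all $\Sigma_0,\Sigma_1>0$.*

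1. *The expectation in (1a) is well defined in $(-\infty,\infty]$, and the infimum is attained.*
2. *The optimal value and the end-point law equal those for the state cost $x'Q(t)x$.*
3. *The optimal state $x(t)$ is non-Gaussian for every $0<t<1$.*

In proving Theorems 1–3 we set $\epsilon=1$, by rescaling $x$ and $u$. Let $K_0$ be the transition density of the uncontrolled system, and let

$$
K(s,x;t,y)=K_0(s,x;t,y)\;\mathbb E\left\{e^{-\frac12\int_s^tV(\tau,x(\tau))d\tau}\,\Big|\,x(s)=x,\ x(t)=y\right\},
$$

where the expectation is over the uncontrolled bridge. This kernel is positive and continuous, and satisfies the Chapman–Kolmogorov identity. In the sense of distributions,

$$
-\partial_sK=\mathcal L_xK,\qquad \partial_tK=\mathcal L_y^*K,\qquad
\mathcal L=\tfrac12\operatorname{trace}(BB'\nabla^2)+(Ax)'\nabla-\tfrac12V.\tag{3}
$$

We write $K(x,y)$ for $K(0,x;1,y)$.

The proofs use three lemmas. The first is a standard reduction.

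**Lemma 5.** *Assume (H). If $\pi$ is Gaussian, then*

$$
K(x,y)=a(x)\,b(y)\,e^{x'Ly}\tag{4}
$$

*with $a,b$ positive and continuous. The matrix $L$ is nonsingular exactly when $\mathbb E\{x(1)x(0)'\}$ is. If $V(t,\cdot)$ is quadratic for every $t$, then $\pi$ is Gaussian.*

*Proof.* The least energy needed to produce a path law is twice its relative entropy with respect to the uncontrolled law [2], [4]. Conditioning on the end points shows that $\pi$ is the unique minimizer of

$$
\iint\pi(x,y)\log\frac{\pi(x,y)}{\rho_0(x)K(x,y)}\,dx\,dy\tag{5}
$$

among couplings of $\rho_0$ and $\rho_1$.

A Gaussian minimizer has a positive continuous density. We may therefore perturb it by small multiples of $\phi(x)\psi(y)$, where $\phi,\psi$ are continuous, compactly supported and of integral zero. This gives $\iint\phi\psi\log(\pi/K)=0$ for all such $\phi,\psi$. Hence $\log(\pi/K)$ is a function of $x$ plus a function of $y$, which is (4). The matrix $-L$ is the off-diagonal block of the inverse covariance of $\pi$, so it has the same rank as the cross-covariance.

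If $V$ is quadratic, so is $\log K$. Replacing $\pi$ by the Gaussian law with the same first two moments then does not increase (5). By uniqueness, $\pi$ is Gaussian. ∎

A kernel $P$ on $\mathbb R^2$ is *strictly totally positive* if $\det[P(x_i,z_j)]>0$ whenever $x_1<\dots<x_N$ and $z_1<\dots<z_N$, for every $N\ge 1$. We use the variation-diminishing property [17, Ch. 5]: if the integrals converge absolutely, then $\int P(\cdot,z)f(z)dz$ has no more sign changes than $f$.

The next lemma is the main step. It says that strictly totally positive factors of the Gaussian kernel are Gaussian in their outer variables.

**Lemma 6.** *Let $P,R$ be continuous, strictly totally positive kernels on $\mathbb R^2$ such that*

$$
\int P(x,z)R(z,y)\,dz=(2\pi)^{-1/2}e^{-(x-y)^2/2}\quad\text{for all }x,y.\tag{6}
$$

*Then*

$$
R(z,y)=\exp\{c(z)+m(z)y-sy^2\},
$$

*where $s>0$ is constant and $m$ is strictly increasing. By symmetry, the analogous statement holds for $P$.*

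*Proof.* We show that the Laplace transform of $R(z,\cdot)$ has no complex zeros.

*Step 1: integrability.* Set $x=0$ in (6), multiply by $e^{y^2/4}$ and integrate. This shows that

$$
\int R(z,y)e^{y^2/4}dy<\infty\tag{7}
$$

for almost every $z$. For $z_1\le z\le z_2$, positivity of the $2\times2$ minors gives

$$
\frac{R(z,y)}{R(z,0)}\le\frac{R(z_1,y)}{R(z_1,0)}+\frac{R(z_2,y)}{R(z_2,0)}.
$$

Thus (7) holds for every $z$. Moreover, $Tp(z):=\int R(z,y)p(y)dy$ is continuous for every polynomial $p$.

*Step 2: counting zeros.* For $z_0<\dots<z_d$, the Cauchy–Binet formula gives

$$
\det\big[T(y^j)(z_i)\big]_{i,j=0}^d=\int_{y_0<\dots<y_d}\det[R(z_i,y_j)]\prod_{i<j}(y_j-y_i)\,dy>0.
$$

Hence $Tp$ has at most $d$ distinct zeros when $p\ne0$ has degree $d$.

For a polynomial $q$, put $q^\flat(y)=\mathbb E\,q(y+iG)$, where $G$ is standard normal. This polynomial has the same degree as $q$ and is real if $q$ is. Its convolution with the standard normal density is $q$. Setting $\Lambda q=Tq^\flat$, we obtain from (6)

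$$
\int P(x,z)\,\Lambda q(z)\,dz=q(x),
$$

with absolute convergence. So $\Lambda q$ has at least as many sign changes as $q$. Together, the two counts give:

> (∗) If $q$ is real, of degree $d$, with $d$ simple real zeros, then $\Lambda q$ has exactly $d$ zeros and changes sign at each.

*Step 3: a family with no zeros.* Fix a non-real $\lambda$ and an integer $N\ge2$, and let $q(x)=(1+\lambda x/N)^N$. We claim that $\Lambda q$ vanishes nowhere on $\mathbb R$.

As $x$ runs through $\mathbb R$, the argument of $q(x)$ moves strictly monotonically through an open interval of length $N\pi$. Therefore $q_\theta=\operatorname{Re}(e^{i\theta}q)$ has $N$ simple real zeros, unless $\operatorname{Re}(e^{i\theta}\lambda^N)=0$. In that case it has degree $N-1$ and $N-1$ simple real zeros. In both cases (∗) applies to

$$
f_\theta:=\Lambda q_\theta=\operatorname{Re}(e^{i\theta}\Lambda q).
$$

Suppose that $\Lambda q(z_0)=0$. Then every $f_\theta$ changes sign at $z_0$. Let $\sigma(\theta)$ be its sign immediately to the right of $z_0$.

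Fix $\theta_0$, and surround the zeros of $f_{\theta_0}$ by disjoint bounded intervals. There are at least $N-1$ of them. For $\theta$ near $\theta_0$, the signs at their ends are unchanged. Since every zero of $f_\theta$ is a sign change, each interval contains an odd number of zeros. There are at most $N$ zeros altogether, so each interval contains exactly one. In the interval around $z_0$, that zero is $z_0$ itself. It follows that $\sigma(\theta)=\sigma(\theta_0)$.

Thus $\sigma$ is locally constant, and hence constant. This contradicts $f_{\theta+\pi}=-f_\theta$ and proves the claim.

*Step 4: the limit $N\to\infty$.* Fix $z$. For the polynomials of Step 3,

$$
|q^\flat(y)|\le\mathbb E\,e^{|\lambda|(|y|+|G|)},\qquad q^\flat(y)\to e^{\lambda y-\lambda^2/2}.
$$

By (7) and Vitali's theorem, $\Lambda q(z)$ converges locally uniformly in $\lambda\in\mathbb C$ to

$$
e^{-\lambda^2/2}\Phi_z(\lambda),\qquad \Phi_z(\lambda):=\int R(z,y)e^{\lambda y}dy .
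$$

The entire function $\Phi_z$ is positive on the real axis. By Step 3 and Hurwitz's theorem, it has no zeros off the real axis either. By (7), $|\Phi_z(\lambda)|\le C_ze^{|\lambda|^2}$. Hadamard's theorem shows that $\Phi_z$ is the exponential of a quadratic. Hence

$$
R(z,y)=\exp\{c(z)+m(z)y-s(z)y^2\},\qquad s(z)>0.
$$

For $z_1<z_2$, the ratio $R(z_2,y)/R(z_1,y)$ is strictly increasing on the whole line. This forces $s(z_1)=s(z_2)$ and $m(z_1)<m(z_2)$. ∎

In several dimensions we replace zero counting by an estimate. Let $\mathcal H=\frac12(-\Delta+x'Qx)$ on $L^2(\mathbb R^n)$, with $Q\ge0$. Let $K_Q(0,x;t,y)$ be the kernel of $e^{-t\mathcal H}$, and let $\|\cdot\|$ denote the $L^2$ norm.

**Lemma 7.** *Let $A=0$, $B=I$ and $V=x'Qx+W(t,x)$. Suppose that*

$$
K(x,y)=a(x)b(y)K_Q(0,x;1,y),\qquad |W|,\ |\log a|,\ |\log b|\le M.\tag{8}
$$

*For a complex-valued $f\in L^2$, put $\psi(t,y)=\int f(x)a(x)^{-1}K(0,x;t,y)dx$. Then*

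$$
\|\psi(t)\|\le C\,\|(1+\mathcal H)e^{-t\mathcal H}f\|,\qquad 0<t\le1,
$$

*where $C$ depends only on $M$.*

*Proof.* We may assume that $f\ne0$. The function $\psi$ solves $\dot\psi+\mathcal H\psi=r$, where $r=-W\psi/2$ satisfies $\|r\|\le M\|\psi\|$. It is continuous in $L^2$ on $[0,1]$. Since $\mathcal H$ is self-adjoint and nonnegative, $\dot\psi$ and $\mathcal H\psi$ are locally square integrable on $(0,1]$. By (8), $\psi(1)=be^{-\mathcal H}f\neq0$, so $\psi(t)$ is never zero.

The quotient $N=\langle\mathcal H\psi,\psi\rangle/\|\psi\|^2$ satisfies

$$
\dot N=\frac{-2\|(\mathcal H-N)\psi\|^2+2\operatorname{Re}\langle(\mathcal H-N)\psi,r\rangle}{\|\psi\|^2}\le\frac{M^2}2,
\qquad\left|\frac d{dt}\log\|\psi\|+N\right|\le M.
$$

So $\log\|\psi\|$ differs from a convex function by at most $M+M^2/4$. Therefore

$$
\|\psi(t)\|\le C\|\psi(0)\|^{1-t}\|\psi(1)\|^t\le C'\|f\|^{1-t}\|e^{-\mathcal H}f\|^t.
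$$

Apply this to each spectral component $f_j=\mathbf 1_{[j,j+1)}(\mathcal H)f$, $j\ge0$. The corresponding solution satisfies

$$
\|\psi_j(t)\|\le C'e^{-tj}\|f_j\|\le eC'\|e^{-t\mathcal H}f_j\|.
$$

Sum over $j$ and use the Cauchy–Schwarz inequality with weights $1+j$. ∎

*Proof of Theorem 1.* Sufficiency is contained in Lemma 5. Suppose that $\pi$ is Gaussian.

For increasing $x_i$ and $y_i$, the Karlin–McGregor formula [15] reads

$$
\det[K(s,x_i;t,y_j)]=\prod_iK_0(s,x_i;t,y_i)\;
\mathbb E\left\{e^{-\frac12\sum_i\int_s^tV(\tau,\gamma_i(\tau))d\tau};\ \text{no two }\gamma_i\text{ meet}\right\}.
$$

Here the $\gamma_i$ are independent uncontrolled bridges from $x_i$ to $y_i$. The usual reflection proof applies, because exchanging two paths after they meet preserves the total state cost. The mean paths are strictly ordered, and a continuous centered Gaussian process stays uniformly small with positive probability. So the determinant is positive, and each $K(s,\cdot\,;t,\cdot)$ is strictly totally positive. In particular, $L>0$ in (4).

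For $0<t<1$, the kernels

$$
P(x,z)=\frac{e^{-x^2/2}K(0,x/L;t,z)}{a(x/L)},\qquad
R(z,y)=\frac{K(t,z;1,y)\,e^{-y^2/2}}{\sqrt{2\pi}\,b(y)}
$$

satisfy (6). Lemma 6 gives

$$
S_y(t,z):=\log\frac{K(t,z;1,y)}{b(y)}=c(t,z)+m(t,z)y-s(t)y^2,\tag{9}
$$

with $m(t,\cdot)$ strictly increasing.

Put $\beta=BB'$. By uniform controllability, the open set of times where $\beta>0$ is dense. On this set, (3) and interior parabolic regularity give $S_y\in W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$. The same holds for $c,m,s$, which are linear combinations of $S_0$ and $S_{\pm1}$. Almost everywhere,

$$
\partial_tS_y+Az\,\partial_zS_y+\tfrac\beta2\big(\partial_z^2S_y+(\partial_zS_y)^2\big)=\tfrac12V.
$$

Equating powers of $y$ yields

$$
\begin{aligned}
\dot s&=\tfrac\beta2m_z^2,\\
0&=m_t+Az\,m_z+\tfrac\beta2m_{zz}+\beta c_zm_z,\\
V&=2c_t+2Az\,c_z+\beta(c_{zz}+c_z^2).
\end{aligned}\tag{10}
$$

The first equation and monotonicity show that $m=\kappa(t)z+m_0(t)$ with $\kappa>0$. The second then shows that $c$ is quadratic in $z$. The third shows that $V$ is quadratic in $z$ for almost every $t$ with $\beta(t)>0$. These times are dense, so continuity of $V$ completes the proof. ∎

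*Proof of Theorem 2.* By time invariance, $K(0,x;t,y)$ satisfies

$$
\partial_tK=\mathcal L_xK=\mathcal L_y^*K.
$$

By controllability and Hörmander's theorem [22], the operator $\mathcal L_x+\mathcal L_y^*-2\partial_t$ is hypoelliptic. So $K$ is smooth, and so are $\alpha=\log a$ and $\delta=\log b$ in (4). Dividing $\mathcal L_xK=\mathcal L_y^*K$ by $K$ at $t=1$ gives

$$
\begin{aligned}
&\tfrac12\operatorname{trace}(BB'\nabla^2\alpha)+\tfrac12|B'(\nabla\alpha+Ly)|^2+(Ax)'(\nabla\alpha+Ly)-\tfrac12V(x)\\
&\quad=\tfrac12\operatorname{trace}(BB'\nabla^2\delta)+\tfrac12|B'(\nabla\delta+L'x)|^2-(Ay)'(\nabla\delta+L'x)-\operatorname{trace}A-\tfrac12V(y).
\end{aligned}\tag{11}
$$

The right side is quadratic in $x$, and its part of degree two does not depend on $y$. Differentiating in $y$ at $y=0$ therefore shows that $L'(BB'\nabla\alpha+Ax)$ is affine in $x$. Since $L$ is nonsingular, $B'\nabla\alpha$ is affine.

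Let $x_\perp$ be the orthogonal projection of $x$ on $\ker B'$. Integrating $\nabla\alpha$ along the segment from $x_\perp$ to $x$ shows that $\alpha(x)-\alpha(x_\perp)$ is quadratic. Finally, (11) at $y=0$ shows that $V-2(Ax)'\nabla\alpha$ is quadratic. This gives (2) with $F(x)=2\alpha(x_\perp)$. ∎

*Proof of Theorem 3.* Assumption (H) holds here, and sufficiency is contained in Lemma 5. Suppose that $\pi$ is Gaussian.

By Girsanov's formula, replacing $(A,Q)$ by $(0,Q+A^2)$ multiplies $K(x,y)$ by a function of $x$ and a function of $y$. We may therefore take $A=0$ and retain (4).

The function $\log(K/K_Q)$ is bounded. By (4), at time one it is the sum of a function of $x$, a function of $y$ and a bilinear form. Its mixed differences are bounded, so the bilinear form vanishes. Thus (8) holds for some $M$, after redefining $a$ and $b$.

For a real path $h$ with $\ddot h=Qh$, define

$$
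(\mathcal S_h\psi)(t,x)=e^{\dot h(t)'x+\frac12\dot h(t)'h(t)}\,\psi(t,x+h(t)).
$$

Direct differentiation, or the Cameron–Martin formula for the kernels, shows that $\mathcal S_h$ carries the evolution with perturbation $W$ to the evolution with perturbation $W(t,x+h(t))$. In particular, it preserves the unperturbed evolution. The shifted problem satisfies (8) with $a(\cdot+h(0))$ and $b(\cdot+h(1))$. Hence Lemma 7 applies to it with a constant independent of $h$.

For $\lambda\in\mathbb C^n$, let $f_\lambda(x)=e^{-|x|^2/2+\lambda'x}$, where the prime does not conjugate. Diagonalizing $Q$ and evaluating a Gaussian integral gives

$$
g_\lambda(t,y):=e^{-t\mathcal H}f_\lambda(y)=g_0(t,y)\,e^{\lambda'C_ty+\frac12\lambda'M_t\lambda}.
$$

Here $g_0(t,\cdot)$ is a positive Gaussian function and $C_t,M_t$ are real matrices. Let $\psi_\lambda$ be the function of Lemma 7 with $f=f_\lambda$, and put $\mu_\lambda=\psi_\lambda/g_\lambda$.

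Fix $t\in(0,1)$ and write $\lambda=\sigma+i\omega$. Choose $h$ with $h(t)=0$ and $\dot h(t)=-C_t'\sigma$. Apply Lemma 7 to $\mathcal S_h\psi_\lambda$, and cancel the factor $|e^{\lambda'M_t\lambda/2}|$. This yields

$$
\|g_0(t)\mu_\lambda(t)\|\le C\big\|(1+\mathcal H)\big(g_0(t,y)e^{i\omega'C_ty}\big)\big\|\le C'(1+|\omega|^2),
$$

with $C'$ independent of $\lambda$.

For a test function $\chi$, the entire function $\lambda\mapsto\int\mu_\lambda(t,y)\chi(y)dy$ is therefore a polynomial. It is bounded on $\mathbb R^n$, so it is constant. Thus $\mu_\lambda=\mu$ does not depend on $\lambda$. By uniqueness of Laplace transforms,

$$
K(0,x;t,y)=a(x)\,\mu(t,y)\,K_Q(0,x;t,y).
$$

Substitution in the forward equation gives, for every $x$,

$$
\partial_t\mu=\tfrac12\Delta\mu+\nabla\mu'\,\nabla_y\log K_Q(0,x;t,y)-\tfrac12W\mu .
$$

By Mehler's formula, $\nabla_y\log K_Q$ is an affine function of $x$ with nonsingular linear part. No other term depends on $x$, so $\nabla\mu=0$. Since $\mu>0$, the equation now shows that $W$ depends only on $t$. ∎

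*Proof of Theorem 4.* The idea is to shift a short chain of integrators by a nonlinear function of the output of a long chain.

By the definition of $l$, there is a vector $c$ with $c'A^jB=0$ for $j\le l-2$ and $c'A^{l-1}B\ne0$. The linear forms $z_j=c'A^jx$, $0\le j\le l-1$, are then independent. For every control,

$$
dz_j=z_{j+1}\,dt,\qquad j\le l-2 .
$$

By the definition of $k$, there is a relation $\sum_{j=0}^kA^jBv_j=0$ with $v_k\ne0$. Put

$$
\xi_i=\sum_{j>i}A^{j-1-i}Bv_j,\qquad \xi(s)=\sum_{i=0}^{k-1}\xi_is^i,\qquad v(s)=\sum_{j=0}^kv_js^j.
$$

Then

$$
s\,\xi(s)=A\xi(s)+Bv(s),\qquad\xi_{k-1}=Bv_k\ne0.\tag{12}
$$

It follows that $c'A^j\xi(s)=s^jc'\xi(s)$ for $j\le l-1$. Taking $j=l-1$ and comparing degrees gives $c'\xi(s)=0$. Hence

$$
c'A^j\xi_i=0\qquad(j\le l-1,\ i\le k-1).\tag{13}
$$

Let $D=\partial_t+(Ax)'\nabla$, $f(t)=t^{k+1}(1-t)^{k+1}$ and $h=f(t)z_0^2$. Define

$$
\eta=\sum_{i=0}^{k-1}\xi_iD^ih,\qquad\nu=\sum_{j=0}^kv_jD^jh,\qquad F=\nu'(B'B)^{-1}B'x,
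$$

and take

$$
V(t,x)=(x+\eta)'Q(t)(x+\eta)+|\nu|^2-2DF.\tag{14}
$$

The functions $\eta$ and $\nu$ vanish at $t=0,1$. Their components are quadratic forms in $z_0,\dots,z_k$. Neither vanishes identically for $0<t<1$, as the coefficients of $z_0z_{k-1}$ and $z_0z_k$, respectively, show. In particular, $V$ has degree four.

Since $k\le l-2$, both $\eta$ and $\nu$ are constant along the range of $B$. By (13), the map $x\mapsto\tilde x=x+\eta(t,x)$ has inverse $x=\tilde x-\eta(t,\tilde x)$. By (12) and Itô's formula, with $\tilde u=u+\nu$,

$$
d\tilde x=A\tilde x\,dt+B\tilde u\,dt+\sqrt\epsilon B\,dw,\qquad\tilde x(0)=x(0),\quad\tilde x(1)=x(1).
$$

Next, $B'\nabla F=\nu$ and $B'\nabla^2F\,B=0$. Hence $dF=DF\,dt+\nu'(u\,dt+\sqrt\epsilon\,dw)$. Since $F$ vanishes at both ends, we obtain the pathwise identity

$$
\int_0^1(|u|^2+V)\,dt=\int_0^1(|\tilde u|^2+\tilde x'Q\tilde x)\,dt+2\sqrt\epsilon\int_0^1\nu'dw.\tag{15}
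$$

Put $E=\int_0^1|\nu|^2dt$. The right side of (15) is at least

$$
-\int_0^1|u|^2dt+\frac E4+\left(\frac E4+2\sqrt\epsilon\int_0^1\nu'dw\right).
$$

The bracket has integrable negative part, by the exponential supermartingale inequality. So the expected cost is well defined, and it is finite only if $\mathbb E\{E\}<\infty$. In that case $\tilde u$ has finite energy and the stochastic integral has mean zero. The cost of $u$ then equals the quadratic cost of $\tilde u$.

By [7], the quadratic problem is solved by $\tilde u=-B'\Pi(t)\tilde x$, where $\Pi$ solves the Riccati equation given there. Completion of squares shows that this optimum is unique. Its state $\tilde x(t)$ is Gaussian with nonsingular covariance. The corresponding control

$$
u=-B'\Pi(t)\big(x+\eta(t,x)\big)-\nu(t,x)\tag{16}
$$

has finite energy, so it solves (1). This proves the first two assertions.

For $0<t<1$, some component of $x(t)=\tilde x(t)-\eta(t,\tilde x(t))$ is a polynomial of degree exactly two in a nondegenerate Gaussian vector. Its moment generating function is not finite everywhere, so it is not Gaussian. ∎

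Lemma 6 does not use optimality. It therefore restricts arbitrary smooth Lipschitz feedback in a scalar system, whether or not the noise intensity is proportional to the control gain.

**Corollary 8.** *Let $dx=g(t,x)dt+\sigma(t)dw$ be a scalar diffusion on $[0,1]$, with $g,\sigma$ smooth, $g_x$ bounded and $\sigma>0$. If $(x(0),x(1))$ is Gaussian and $x(0)$ has positive variance, then $g(t,\cdot)$ is affine for every $t$.*

*Proof.* The transition densities $p$ are strictly totally positive. Indeed, by [15] their minors are the densities of independent copies killed on collision, and these are positive by the strong maximum principle.

By assumption, $p(0,x;1,y)$ is a Gaussian kernel. As in (9), Lemma 6 gives $\log p(t,z;1,y)=c+my-sy^2$. The first two equations of (10) hold with $\beta=\sigma^2$ and with $g$ in place of $Az$. The first shows that $m$ is affine with positive slope. Normalization of the density gives $c=-m^2/(4s)+c_0(t)$. The second equation then shows that $g$ is affine. ∎

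## III. Zero-noise limit and OMT with general losses

For $\epsilon=0$, problem (1) becomes an optimal mass transport (OMT) problem with cost

$$
c_V(x,y)=\inf\left\{\int_0^1\big[|u|^2+V(t,\gamma)\big]dt:\ \dot\gamma=A\gamma+Bu,\ \gamma(0)=x,\ \gamma(1)=y\right\}.
$$

For the quartic cost (14), identity (15) shows that $c_V$ is exactly the quadratic transport cost of [7, Sec. III]. The two transport problems thus have the same optimal couplings for arbitrary marginals.

Theorem 1, by contrast, holds at every positive noise level and fails completely at zero noise. The reason is the classical monotone rearrangement argument.

**Proposition 9.** *Let $n=1$, and let $V$ be continuous and bounded below. The linear map $y=(\Sigma_1/\Sigma_0)^{1/2}x$ gives an optimal coupling of $\rho_0$ and $\rho_1$ for the cost $c_V$.*

*Proof.* The cost $c_V$ is finite and bounded below. It is lower semicontinuous, by weak compactness of bounded sets of controls. If $x_1<x_2$ and $y_1<y_2$, any trajectories from $x_1$ to $y_2$ and from $x_2$ to $y_1$ meet. Exchanging them at a meeting point gives

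$$
c_V(x_1,y_1)+c_V(x_2,y_2)\le c_V(x_1,y_2)+c_V(x_2,y_1).
$$

Draw $N$ independent pairs from any coupling of finite cost, and sort both coordinates. By this inequality, the average cost does not increase. The empirical law of the sorted pairs converges weakly to the monotone coupling, which is the stated linear map. The law of large numbers and lower semicontinuity finish the proof. ∎

## IV. Examples

*Inertial particles.* Take $dx=v\,dt$ and $dv=u\,dt+dw$, as in [7, Sec. IV]. Under the hypotheses of Theorem 2, the only possible costs are $q(x,v)+v\,\phi(x)$, with $q$ quadratic. The extra term does occur. For example,

$$
V=v^2+2v\sin x+1=(v+\sin x)^2+\cos^2x
$$

is nonnegative and has the same optimal process as $V=v^2$.

*A quartic cost that the end points cannot detect.* The smallest instance of Theorem 4 has $n=4$ and indices $1$ and $3$:

$$
dy=u_1dt+dw_1,\qquad dz_0=z_1dt,\qquad dz_1=z_2dt,\qquad dz_2=u_2dt+dw_2.
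$$

With $Q=0$ and $f=t^2(1-t)^2$, formula (14) becomes

$$
V=\big(\dot fz_0^2+2fz_0z_1\big)^2-2y\big(\ddot fz_0^2+4\dot fz_0z_1+2fz_1^2+2fz_0z_2\big).
$$

Let $\rho_1$ be the terminal law of the uncontrolled system. The optimal value is zero, and (16) gives $u_1=-\dot fz_0^2-2fz_0z_1$ and $u_2=0$. Hence

$$
y(t)=y(0)+w_1(t)-f(t)z_0(t)^2.
$$

The cloud bends along a parabola and then straightens. Each particle ends exactly where it would have ended without control. Multiplying $f$ by a constant makes the bend arbitrarily large.

*A nonnegative cost without uniform controllability.* Take

$$
dy=u_1dt+dw_1,\qquad dz=\beta(t)(u_2dt+dw_2),
$$

where $\beta$ is continuous and vanishes exactly on $[1/3,2/3]$. This system is controllable on $[0,1]$, but not on every subinterval. Let $f\ne0$ be smooth and supported in $(1/3,2/3)$. For large $C$, the cost

$$
V=(y+f\sin z)^2+\dot f^{\,2}\sin^2z-2y\ddot f\sin z+C
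$$

is nonnegative.

Since $z$ is frozen on the support of $f$, the calculation (15) applies with $\tilde y=y+f\sin z$ and $F=y\dot f\sin z$. It turns the problem into one with state cost $\tilde y^2+C$. The end-point law is therefore Gaussian. Yet $\mathbb E\{y(t)\mid z(t)\}$ is not affine when $f(t)\ne0$, so the state at those times is not Gaussian.

## V. Conclusion

For scalar systems with positive noise and a state cost bounded below, the quadratic costs of [7], together with affine terms, are the only ones that give a Gaussian end-point law. Two observation times do not identify the cost, but they do decide whether it is quadratic at every intermediate time.

In higher dimensions, Theorems 2 and 3 give corresponding conclusions under their stated hypotheses. Theorem 4 shows that no converse holds for all well-posed problems on the systems of [7]. It also gives a family of quartic problems that the Riccati equations of [7] solve exactly, with a nonlinear optimal feedback.

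One case is not settled here: time-varying costs that are bounded below, for uniformly controllable systems with $n\ge2$, outside the class of Theorem 3. The examples show that a general converse would have to allow total derivatives, and that neither the lower bound nor uniform controllability could simply be dropped.
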